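# Bounded-Memory Manifold Regularization: Optimal Algorithm and Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalable version of manifold regularization should keep the statistical gain from the unlabeled data. We determine how much memory this takes. Suppose that $m$ of $n$ examples are labeled, and that a learner makes $t$ passes over them with $S$ words of memory. Suppose also that graph neighborhoods have mass at most $1/N$, that the Laplacian has gap $\gamma$ outside $k$ directions, and that the target has graph energy at most $\tau$. For $n,S\gtrsim m/\gamma$, the minimax excess risk is, up to logarithmic factors,

$$\min\left\{\frac1{\sqrt m},\ \frac km+\frac\tau\gamma+\frac{N}{\gamma\, n\min\{n,tS\}}\right\}.$$

A buffered Nyström algorithm attains this rate. The lower bound holds for every learner, whether or not it builds a graph. In particular, at the smallest sample size that delivers the full gain, a pass-based learner needs a time–space product nearly quadratic in $n$. The main tool is a Fano inequality for multi-pass learners.

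## 1 Introduction

Manifold regularization [Belkin *et al.*, 2006] adds a graph Laplacian penalty to a kernel method, so that unlabeled points can stand in for labels. Its direct implementation costs at least quadratic time and space. There are two main kinds of remedy. (1) *Compress the kernel.* Nyström subsampling [Rastogi and Sampath, 2017] and preconditioning [Li *et al.*, 2019] reduce the cost of solving Laplacian regularized least squares (LapRLS). (2) *Compress or split the unlabeled sample.* Examples are anchor graphs [Liu *et al.*, 2010], online buffers [Goldberg *et al.*, 2008] and distributed learning [Chang *et al.*, 2017].

Our starting point is the Nyström-PCG method of Li *et al.* [2019]. Given the graph, they obtain excess risk $\mathcal O(1/\sqrt m)$ with $\mathcal O(\log m)$ iterations, about $n\sqrt n$ time and $\mathcal O(n)$ space. Their analysis treats the graph penalty as a small perturbation, and the same rate is available without unlabeled data [Rudi *et al.*, 2017]. This leaves open which resources are needed to do *better* than supervised learning, and whether space linear in $n$ is among them.

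We answer both questions for learners that read the data in passes. The deciding quantity is $n\min\{n,tS\}/N$, the number of graph edges that a simple buffer can find. In the minimax sense, no sketch or feature map does better by more than logarithmic factors. Unlabeled data improve the rate from $1/\sqrt m$ to $1/m$ as soon as $n\approx\sqrt{Nm}$, which can be far below the $N$ points needed to cover the support. At that sample size, a learner with few passes needs nearly linear memory. Once $n\ge N$, one pass and memory $\mathcal O(m)$ suffice.

## 2 Related Work

Singh *et al.* [2008] and Niyogi [2013] prove gains from unlabeled data when the support is known or covered by the sample. Cabannes *et al.* [2021] and Zhai *et al.* [2024] analyze spectral kernel methods. These works do not give memory lower bounds. Our algorithm combines buffering [Goldberg *et al.*, 2008] with regression on the smoothest directions [Belkin and Niyogi, 2004; Cabannes *et al.*, 2021]. Gaps relative to a function class appear in [HaoChen and Ma, 2023]. García Trillos *et al.* [2017] showed that very sparse graphs can estimate the energy of one fixed cut.

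Memory–sample lower bounds are known for learning parities [Raz, 2016]. Closer to us are bounds for detecting collisions and planted structure in streams [Diakonikolas *et al.*, 2019; Dinur, 2020; Lovett and Zhang, 2023; Braverman *et al.*, 2024; Li and Lyu, 2025; Garg *et al.*, 2026]. The closest is due to Dinur [2020]: with $M$ bits, the advantage in distinguishing $n$ draws with and without replacement from $N$ items is $\mathcal O(nM\log n/N)$.

We borrow Dinur's use of hybrids over collisions, the rectangle and Hellinger method of Bar-Yossef *et al.* [2004], and the idea of bounding advantage linearly by information [Braverman and Moitra, 2013; Göös and Watson, 2016]. Indistinguishability alone does not give our result. A learner needs about $\sqrt m$ edges before they help, and by then it detects collisions easily. We therefore prove a multiplicative bound that remains useful for exponentially unlikely events, and derive an estimation bound from it. To our knowledge, this gives the first minimax characterization of manifold regularization under a memory constraint.

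## 3 Preliminaries

### 3.1 Problem Definition

Let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$ with marginal $\rho_X$. We observe $n$ independent examples, of which the first $m$ keep their labels. An example fits in a word of $w$ bits, so $\mathcal X$ is finite. Our upper bound does not depend on $|\mathcal X|$.

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. The risk is $\mathcal E(f)=\mathbb E(f(x)-y)^2$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Manifold Regularization

Let $W\ge0$ be a symmetric weight function. The graph has *resolution* $N\in\mathbb N$ if, for all $x,x'$ in the support of $\rho_X$,

$$W(x,x')\|K_x-K_{x'}\|_{\mathcal H}^2\le1,\qquad \rho_X\{z:W(x,z)>0\}\le 1/N. \tag{1}$$

The *graph energy* is

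$$\mathcal L(f)=N\,\mathbb E\big[W(x,x')(f(x)-f(x'))^2\big],$$

where $x,x'\sim\rho_X$ are independent. The graph has a *$(k,\gamma)$-gap* if $\mathcal L(f)\ge\gamma\|f\|_\rho^2$ on some subspace $\mathcal H_0\subseteq\mathcal H$ of codimension at most $k$.

The standard example is the *radius graph* $W=h^{-2}\mathbf 1\{\|x-x'\|\le h\}$ with a 1-Lipschitz feature map. For a bounded density on a $d$-dimensional manifold, $N\asymp h^{-d}$ is the covering number and $\mathcal L$ is the usual approximation to the Dirichlet energy. One can take $\gamma$ to be the $(k+1)$-st smallest eigenvalue of $\mathcal L$ on $L^2(\rho_X)$.

### 3.3 Learners with Bounded Memory

A *$(t,S)$-learner* reads the examples in order, $t$ times. Between examples it retains a state of $M=Sw$ bits. The next state is an arbitrary function of the current state, the example, its position, the pass number and a random seed. The output $\widehat f$ is an arbitrary function of the final state and the seed.

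The learner knows $K$, $W$ and all parameters. Computation and scratch space are free. The graph is not supplied, so any edges that the learner uses must be found in the stream.

Throughout, we assume

$$0<\gamma\le1/20,\qquad \min\{n,S\}\ge16m/\gamma. \tag{2}$$

In particular, the labeled sample fits in memory.

## 4 Algorithm

The method, `Buffered-LapRLS`, has two steps: (1) collect edges by comparing the stream with a buffer, and (2) solve LapRLS on the $k$ smoothest directions of a Nyström space.

### 4.1 Collecting edges

Set

$$b=\min\{t\lfloor S/2\rfloor,\lfloor n/4\rfloor\},\quad u=\lfloor n/2\rfloor,\quad Q=\min\{m/\gamma,\ bu/N\},\quad q=\frac{QN}{bu}.$$

The first $m$ unlabeled points are *landmarks*, the next $b$ are *anchors*, and the last $u$ are *probes*. Each pass buffers up to $\lfloor S/2\rfloor$ new anchors and compares them with all probes. Each anchor–probe pair with $W>0$ is kept independently with probability $q$. Then

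$$\widehat{\mathcal L}(f)=\frac1Q\sum_{(x,z)\text{ kept}}W(x,z)(f(x)-f(z))^2$$

is an unbiased estimate of $\mathcal L(f)$.

### 4.2 LapRLS on the smoothest directions

Define the regularizer

$$R(f)=\lambda\|f\|_{\mathcal H}^2+\gamma^{-1}\widehat{\mathcal L}(f),\qquad \lambda=\frac{\log^2n}{\gamma Q}.$$

Let $\|f\|_{\rm land}^2$ be the mean of $f^2$ over the landmarks. Diagonalize this form in the inner product given by $R$. Let $U$ be the span of the top $k$ eigenvectors, omitting any with eigenvalue zero. The estimator is

$$\widehat f=\arg\min_{f\in U}\ \frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+R(f). \tag{3}$$

**Algorithm 1** (`Buffered-LapRLS`)

1. Store the labeled examples and the landmarks.
2. Collect edges as in Section 4.1. If more than $2Q$ are kept, stop and output $0$.
3. Compute $U$ and output (3).

### 4.3 Complexity Analysis

**Time complexity.** The passes take $\mathcal O(tSn)$ evaluations of $W$. The space $U$ lies in the span of the functions $K_x$ at the landmarks and edge endpoints. This is a Nyström space with $s\le m+4Q=\mathcal O(m/\gamma)$ centers. Step 3 is therefore an $s\times s$ eigenproblem followed by a linear system of order at most $k$.

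**Space complexity.** The state holds at most $S/2+2m+4Q$ examples and a counter. By (2), this fits in $S$ words.

## 5 Theoretical Result

**Assumption 1 (Basic assumptions).** *We have $K(x,x)\le1$ and $|y|\le1$. The risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$ with $\|f_{\mathcal H}\|_{\mathcal H}\le1$.*

**Assumption 2 (Manifold assumption).** *The graph has resolution $N$ and a $(k,\gamma)$-gap with $k\ge1$, and $\mathcal L(f_{\mathcal H})\le\tau$.*

Assumption 1 is a normalized form of the hypotheses of Li *et al.* [2019]. Define the minimax excess risk

$$\mathfrak R=\sup_{\mathcal X,\mathcal Y,K,W}\ \inf_{(t,S)\text{-learners}}\ \sup_\rho\ \mathbb E\,\mathcal E(\widehat f)-\mathcal E(f_{\mathcal H}),$$

where $\rho$ ranges over the distributions satisfying both assumptions.

**Theorem 1.** *Assume (2) and $w\ge C\log(nN/\gamma)$, and put*

$$\Psi=\min\left\{\frac1{\sqrt m},\ \frac km+\frac\tau\gamma+\frac{N}{\gamma\,n\min\{n,tS\}}\right\}.$$

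*For every number of passes $t\ge1$,*

$$\frac{c\,\Psi}{w\log n}\ \le\ \mathfrak R\ \le\ C\,\Psi\log^2n .$$

For logarithmic word length, the two sides agree up to logarithmic factors. Table 1 gives the three regimes.

| Resources | Minimax excess risk |
|---|---|
| $n\min\{n,tS\}\le N\sqrt m$ | $1/\sqrt m$ |
| $N\sqrt m\le n\min\{n,tS\}\le Nm$ | $N/(n\min\{n,tS\})$ |
| $n\min\{n,tS\}\ge Nm$ | $1/m$ |

Table 1: Rates for constant $k,\gamma$ and $\tau=0$, without logarithmic factors.

In the setting of the table, with $m,n,N$ polynomially related and $N\ge m$, the rate $1/m$ has the following price.

- **Fewest examples.** It requires $n=\widetilde\Omega(\sqrt{Nm})$, and this many examples suffice.
- **A quadratic barrier.** At that sample size it requires $tS=\widetilde\Omega(n)$. The passes take time $T\ge tn$, so $TS=\widetilde\Omega(n^2)$.
- **Small memory.** With one pass and $S=\mathcal O(m)$, it requires $n=\widetilde\Omega(N)$, and this many examples suffice.

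On a $d$-dimensional manifold, memory thus changes the dependence of the sample size on $h$ from $h^{-d}$ to $h^{-d/2}$.

**Remark 1.** The memory term is proved with the linear kernel, a Euclidean radius graph and $\tau=0$. We give two families of hard distributions. In the first, the data lie on short segments. In the second, they form two clusters, the target is constant on each, and the gap holds on all of $L^2(\rho_X)$.

**Corollary 1 (Distributed learning).** *Suppose the sample is divided equally among $J$ machines. They write at most $Sw$ bits in total on a shared blackboard, in any number of rounds, and the output is determined by the blackboard and the seed. Then the lower bound of Theorem 1 holds with $tS$ replaced by $S+n/J$.*

## 6 Compared methods

**Standard RLS.** Supervised kernel regression attains $1/\sqrt m$. In the first row of Table 1, no semi-supervised learner improves on it beyond logarithmic factors.

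**Nyström-PCG.** Each iteration is a pass, and there are logarithmically many. Counting graph construction, any such method needs nearly linear space to obtain the full gain at $n\approx\sqrt{Nm}$. For $n\ge N$, Algorithm 1 obtains it with space independent of $n$.

**Anchors, random features and stochastic gradients.** When implemented in passes, these are $(t,S)$-learners. They cannot improve on the buffer in the worst case, up to logarithmic factors. Corollary 1 covers divide-and-conquer methods.

**Gradient penalties.** Cabannes *et al.* [2021] avoid the graph by penalizing $\mathbb E\|\nabla f\|^2$. This encodes a different assumption. For the linear kernel it is the ordinary ridge penalty, and it does not see the directions of the segments in Remark 1.

## 7 Conclusion

In the minimax sense, what a pass-based learner gains from the graph is set by the number of edges that a buffer of the same size can find. The result is worst-case over kernels, is sharp up to logarithmic factors, and assumes (2). It does not cover random access to the data or reshuffling between passes. Those models remain open.

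## 8 Proof

We first bound the risk of Algorithm 1. We then prove a planting lemma and a Fano inequality, and apply them to explicit distributions.

### 8.1 The upper bound

We identify quadratic forms on $\mathcal H$ with operators.

**Lemma 1.** *Let $T$ be a sum of at most $n$ independent positive semidefinite operators, each of trace at most $\alpha$. With probability at least $1-n^{-2}$,*

$$\tfrac12\mathbb ET-C\alpha\log n\, I\ \preceq\ T\ \preceq\ \tfrac32\mathbb ET+C\alpha\log n\, I.$$

*Proof.* We use the following inequality [Tropp, 2015, Theorem 7.7.1]. Let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|\le L$ and $\sum\mathbb EY_i^2\preceq\Sigma$. For $x\ge\|\Sigma\|^{1/2}+L/3$,

$$\Pr\Big\{\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge x\Big\}\le\frac{4\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\left(\frac{-x^2/2}{\|\Sigma\|+Lx/3}\right).$$

Take $L=1/(C\log n)$ and $B=\mathbb ET+(\alpha/L)I$. Let $Y_i$ be the centered summands of $B^{-1/2}TB^{-1/2}$. For a unit vector $e$, we may use $\Sigma=L(B^{-1/2}(\mathbb ET)B^{-1/2}+e\otimes e)$. Then $L\le\|\Sigma\|\le2L$ and $\operatorname{Tr}\Sigma/\|\Sigma\|\le2n$. Apply the inequality to $Y_i$ and to $-Y_i$ with $x=1/2$. □

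**Lemma 2.** *More than $2Q$ edges are kept with probability at most $3/Q$. Moreover, with probability at least $1-3n^{-2}$,*

$$\mathcal L\preceq4\widehat{\mathcal L}+CQ^{-1}\log^2n\,I.$$

*Proof.* By (2), $Q\le b\le u$. Hence $qb/N=Q/u\le1$ and $qu/N=Q/b\le1$. By (1), the number of kept edges has mean at most $Q$. Pairs without a common endpoint are independent, so its variance is at most $Q(1+qb/N+qu/N)\le3Q$. Chebyshev's inequality gives the first claim.

Put $\Gamma(x,z)=W(x,z)(K_x-K_z)^{\otimes2}$, which has trace at most $\mathbf 1\{W(x,z)>0\}$. For a probe $z$, let $d_z$ be its number of kept edges and $X_z$ its contribution to $\widehat{\mathcal L}$. Then $\operatorname{Tr}X_z\le d_z/Q$.

Given $z$, the variable $d_z$ is binomial with mean at most 1. For $\ell=\lceil4\log_2n\rceil$,

$$\mathbb E[d_z\mathbf 1\{d_z>\ell\}]\le(\ell+1)\,\mathbb E\binom{d_z}{\ell+1}\le\frac1{\ell!}\le n^{-3}.$$

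Let $T=\sum_zX_z\mathbf 1\{d_z\le\ell\}\preceq\widehat{\mathcal L}$, and let a bar denote expectation given the anchors. The operator $\overline{\mathcal L}-\overline T$ is positive semidefinite, where

$$\overline{\mathcal L}=\mathbb E[\widehat{\mathcal L}\mid\text{anchors}]=\frac Nb\sum_{\text{anchors }x}\mathbb E_z\Gamma(x,z).$$

Its expected trace is at most $n^{-2}/Q$. So $\overline{\mathcal L}\preceq\overline T+I/Q$, except with probability $n^{-2}$.

Given the anchors, Lemma 1 applies to $T$ with $\alpha=\ell/Q$. It also applies to $\overline{\mathcal L}$, which has mean $\mathcal L$, with $\alpha=1/b\le1/Q$. Chaining the three inequalities proves the second claim. □

**Theorem 2 (Excess risk of Algorithm 1).** *Under (2) and Assumptions 1 and 2, the expected excess risk is at most $C(k/m+\tau/\gamma+\lambda)$.*

*Proof.* For $f\in\mathcal H$ the excess risk is $\|f-f_{\mathcal H}\|_\rho^2$. Stopping in step 2 contributes at most $3/Q\le C\lambda$. So it suffices to analyze (3), computed from all kept edges.

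Let $\|f\|_{\rm lab}^2$ be the mean of $f^2$ over the labeled points. Note that $\lambda\ge\log^2n/m$. By Lemmas 1 and 2, with probability at least $1-5n^{-2}$, every $f\in\mathcal H$ satisfies

$$\gamma^{-1}\mathcal L(f)\le CR(f),\qquad \|f\|_\rho^2\le2\|f\|_\bullet^2+CR(f),\qquad \|f\|_\bullet^2\le2\|f\|_\rho^2+CR(f), \tag{4}$$

where $\bullet$ stands for either empirical norm. We work on this event.

On $\mathcal H_0$, the gap and (4) give $\|f\|^2_{\rm land}\le CR(f)$. By the Courant–Fischer theorem, all eigenvalues in Section 4.2 after the $k$-th are at most $C$. Let $g$ be the $R$-orthogonal projection of $f_{\mathcal H}$ onto $U$. Then $\|f_{\mathcal H}-g\|_{\rm land}^2\le CR(f_{\mathcal H}-g)$ and $R(g)+R(f_{\mathcal H}-g)=R(f_{\mathcal H})$. Using (4) again,

$$\|g-f_{\mathcal H}\|_\rho^2+\|g-f_{\mathcal H}\|_{\rm lab}^2+R(g)\le CR(f_{\mathcal H}). \tag{5}$$

Let $\xi_i=y_i-f_{\mathcal H}(x_i)$. Then $|\xi_i|\le2$, and $\mathbb E[\xi_if(x_i)]=0$ for all $f\in\mathcal H$. Let $(\psi_j)$ be an $L^2(\rho_X)$-orthonormal basis of $U$ modulo null functions, and put

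$$\zeta^2=\sum_j\Big(\frac1m\sum_i\xi_i\psi_j(x_i)\Big)^2.$$

Since $U$ is independent of the labeled examples, $\mathbb E\zeta^2\le4k/m$. Comparing $\widehat f$ with $g$ in (3) gives

$$\|\widehat f-f_{\mathcal H}\|_{\rm lab}^2+R(\widehat f)\le\|g-f_{\mathcal H}\|_{\rm lab}^2+R(g)+2\zeta\|\widehat f-g\|_\rho .$$

With (4) and (5), this yields $\|\widehat f-f_{\mathcal H}\|_\rho^2\le CR(f_{\mathcal H})+C\zeta\|\widehat f-g\|_\rho$. The triangle inequality and (5) then give

$$\|\widehat f-f_{\mathcal H}\|_\rho^2\le C\big(R(f_{\mathcal H})+\zeta^2\big).$$

Now take expectations and use $\mathbb ER(f_{\mathcal H})\le\lambda+\tau/\gamma$.

Outside the event (4), comparison with $f=0$ gives $\|\widehat f\|_{\mathcal H}^2\le1/\lambda\le m$. That event therefore contributes at most $Cm/n^2\le C/m$. □

### 8.2 Planting one group

The next lemma shows that correlating a few randomly placed examples barely lowers the probability of any outcome, even a rare one.

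**Lemma 3 (Planting lemma).** *Let $u\ge4$ and $2\le r\le u$. Let $\nu$ be a law on $\mathcal X^r$ whose one-dimensional marginals all equal $\mu$. Fix a deterministic $t$-pass, $M$-bit learner on $\mathcal X^u$ and an event $A$ determined by its final state.*

*Let $p>0$ be the probability of $A$ under $\mu^{\otimes u}$. Let $p'$ be its probability after a uniformly random ordered $r$-tuple of distinct positions is overwritten with an independent draw from $\nu$. Then*

$$p'\ge p\left(1-\frac{16r^4\log_2(2u)}{u}\,\Phi\right),\qquad \Phi=tM+\log\frac1p .$$

*Proof.* **Step 1: a product inequality.** Let $q_1,\dots,q_r$ be probability densities with respect to $\mu$, and let $(z_1,\dots,z_r)\sim\nu$. We claim that

$$\mathbb E\prod_lq_l(z_l)\ge1-r\sum_l\mathrm{KL}(q_l\mu\,\|\,\mu). \tag{6}$$

Put $d_l=\sqrt{q_l(z_l)}-1\ge-1$. Let $d_+$ and $d_-$ be the sums of the positive and negative parts of the $d_l$. Then

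$$\prod_l(1+d_l)\ge(1+d_+)(1-d_-)\ge1+\sum_ld_l-\frac r4\sum_ld_l^2 .$$

Since $\mathbb E(1+d_l)^2=1$, we have $2\mathbb Ed_l=-\mathbb Ed_l^2$. By $x^2\ge2x-1$, the left side of (6) is therefore at least $1-(1+r/2)\sum_l\mathbb Ed_l^2$. The squared Hellinger distance $\mathbb Ed_l^2$ is at most the KL divergence, which proves (6).

**Step 2: information at one scale.** Let $g\le u$ be a power of two. Cut the input $X\sim\mu^{\otimes u}$ into consecutive blocks of length $g$, the last possibly shorter. Let $\Pi_g$ list the states at all block boundaries in all passes. It determines $A$.

The event $\{\Pi_g=\pi\}$ is a product $\prod_BF_B(\pi)$. Here $F_B(\pi)$ is the set of contents of block $B$ that carry each of its $t$ entry states to the corresponding exit state. For fixed $B$ there are at most $4^{tM}$ such sets, and $F_B(\Pi_g)=F$ implies $X_B\in F$. Hence

$$\mathbb E\big[1/\mu^{\otimes B}(F_B(\Pi_g))\big]\le4^{tM}.$$

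Conditioning on $A$ and applying Jensen's inequality gives

$$\mathbb E\left[\log\frac1{\mu^{\otimes B}(F_B(\Pi_g))}\ \middle|\ A\right]\le\log\frac{4^{tM}}p\le2\Phi .$$

The logarithm on the left is the divergence from $\mu^{\otimes B}$ of the law of $X_B$ given $\Pi_g$. Let $q_i^\pi$ be the density of $X_i$ given $\Pi_g=\pi$, and set

$$\kappa_g(i)=\mathbb E\big[\mathrm{KL}(q_i^{\Pi_g}\mu\,\|\,\mu)\mid A\big].$$

Divergence from a product measure is superadditive, and there are at most $2u/g$ blocks. So

$$\sum_{i=1}^u\kappa_g(i)\le4u\Phi/g. \tag{7}$$

**Step 3: a fixed tuple.** For $I=(i_1,\dots,i_r)$, let $g=g(I)$ be the power of two such that the smallest distance between two of its positions lies in $[g,2g)$. These positions lie in different blocks at scale $g$.

By the product structure, planting at $I$ multiplies the probability of each value $\pi$ of positive probability by $\mathbb E\prod_lq_{i_l}^\pi(z_l)$. Summing (6) over the values $\pi$ in $A$ gives

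$$\Pr\nolimits_I(A)\ge p\Big(1-r\sum_l\kappa_{g(I)}(i_l)\Big). \tag{8}$$

**Step 4: averaging.** Given $i_l=i$, the probability that $g(I)=g$ is at most $\binom r2\frac{4g}{u-2}\le4r^2g/u$. By (7),

$$\mathbb E_I\,\kappa_{g(I)}(i_l)\le\sum_g\frac{4r^2g}{u^2}\cdot\frac{4u\Phi}g\le\frac{16r^2\Phi\log_2(2u)}u .$$

Averaging (8) over $I$ completes the proof. □

### 8.3 A Fano inequality for bounded memory

A *patch law* $\Lambda$ is the law of a random probability measure $P$ on $\mathcal X$. Write $\Lambda^{(r)}=\mathbb E P^{\otimes r}$. Consider a finite family $(\Lambda_\theta)$ and a reference patch law $\Lambda_0$ such that

$$\Lambda_\theta^{(r)}\le2^{r-1}\Lambda_0^{(r)}\qquad\text{for all }\theta\text{ and all }r\ge1. \tag{9}$$

The case $r=1$ says that all these laws have the same mean measure $\mu$. A single unlabeled point thus reveals nothing about $\theta$.

Draw $\theta$ uniformly, and then $P_1,\dots,P_V$ independently from $\Lambda_\theta$. Set $\rho_X=V^{-1}\sum_vP_v$, so that each example comes from a uniformly chosen patch. Labels take values $\pm1$ with conditional mean $f_\theta(x)$, where $|f_\theta|\le a\le1$.

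**Theorem 3.** *Assume (9), $n\ge8$ and $V\ge Cn\log n$. Let $(A_\theta)$ be sets of outputs such that each output lies in $A_\theta$ for at most an $e^{-H}$ fraction of the parameters. If a $t$-pass, $M$-bit learner outputs an element of $A_\theta$ with probability at least $1/2$, then*

$$H\le C\left(ma^2+\frac nV\min\{n,\ tM\log n\}+\log^2n\right).$$

*Proof.* We insert decoy groups until the stream is comparable to one whose law does not depend on $\theta$. Lemma 3 controls the loss in success probability.

**Step 1: fix the group sizes.** Let $c_r$ be the number of patches chosen exactly $r$ times. These counts are independent of $\theta$, and $\mathbb Ec_r\le n^r/(r!\,V^{r-1})$. Hence

$$Z=\sum_{r\ge2}r^52^rc_r$$

has mean at most $Cn^2/V$. By Markov's inequality, we can fix counts with $Z\le Cn^2/V$ for which the conditional success probability is at least $1/4$. At least $1/8$ of the parameters then have conditional success probability at least $1/8$. Call them *good*.

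Given the counts and $\theta$, the stream has the following law. For each $r\ge2$ there are $c_r$ *groups* of $r$ positions, all disjoint and placed uniformly at random. The groups are filled independently from $\Lambda_\theta^{(r)}$. The remaining, *free*, positions are filled independently from $\mu$.

Put

$$\delta_r=\frac{32r^4\log_2(2n)}n,\qquad \Delta=\frac{32Z\log_2(2n)}n\le\frac{Cn\log n}V .$$

The hypothesis on $V$ ensures $Z\le n/2$ and $\Delta\le1/4$.

**Step 2: remove the labels.** Fix a good $\theta$, and replace the labels by independent fair signs. The divergence of the old law from the new one is at most $ma^2$. If $p_0$ is the new success probability, data processing gives $\frac18\log(1/p_0)-\log2\le ma^2$. Thus

$$tM+\log(1/p_0)\le\Phi_0:=tM+8(ma^2+1).$$

**Step 3: insert decoys.** By (9), for $r\ge2$ we can write

$$\Lambda_0^{(r)}=2^{1-r}\Lambda_\theta^{(r)}+(1-2^{1-r})\,\nu_{\theta,r}, \tag{10}$$

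where $\nu_{\theta,r}$ is a probability law with all marginals $\mu$. Call $r$ *small* if $4\Phi_0\delta_r\le1$, and *large* otherwise. This classification does not depend on $\theta$.

For each small $r$, insert $(2^{r-1}-1)c_r$ groups with law $\nu_{\theta,r}$, one at a time, at uniformly random free positions. Since $Z\le n/2$, at least $n/2$ positions remain free throughout.

To analyze one insertion, condition on the seed, the labels, and the locations and contents of all existing groups. What remains is a deterministic $t$-pass, $M$-bit learner on the free positions, so Lemma 3 applies. The function $p\log(1/p)$ is concave, so the resulting inequality

$$p'\ge p-\delta_r\big(tMp+p\log(1/p)\big)$$

also holds for the unconditional success probabilities.

Write $\Phi=tM+\log(1/p)$. While $\Phi\le2\Phi_0$, we have $\delta_r\Phi\le1/2$, and an insertion multiplies $\Phi$ by at most $1+2\delta_r$. The sum of $\delta_r$ over all insertions is at most $\Delta$. By induction,

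$$\Phi\le\Phi_0e^{2\Delta}\le\Phi_0(1+4\Delta)\le2\Phi_0$$

at every stage. The final success probability $p_1$ therefore satisfies

$$\log(1/p_1)\le8(ma^2+1)+4\Delta\Phi_0. \tag{11}$$

**Step 4: compare with a fixed law.** Let $\mathbb Q$ be the law of the stream with $2^{r-1}c_r$ groups of each small size, $c_r$ groups of each large size, and fair labels. All its groups are filled from $\Lambda_0^{(r)}$, so $\mathbb Q$ does not depend on $\theta$.

Generate each small group by tossing a coin according to (10). The number of groups of size $r$ drawn from $\Lambda_\theta^{(r)}$ is binomial with integer mean $c_r$. This mean is a mode, so it occurs with probability at least $1/(2^{r-1}c_r+1)\ge1/n$. Every size that occurs satisfies $2^r\le Z\le n$. So all these binomials equal their means with probability at least $e^{-2\log^2n}$.

On that event the small groups have exactly the law obtained in Step 3. By (9), passing from $\Lambda_\theta^{(r)}$ to $\Lambda_0^{(r)}$ in the large groups lowers the log-probability of any event by at most

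$$\sum_{r\text{ large}}rc_r\le\sum_r rc_r\cdot4\Phi_0\delta_r\le4\Delta\Phi_0 .$$

Together with (11), every good $\theta$ satisfies

$$\log\frac1{\mathbb Q(A_\theta)}\le C\left(ma^2+\frac{tMn\log n}V+\log^2n\right).$$

The average of $\mathbb Q(A_\theta)$ over $\theta$ is at most $e^{-H}$. This proves the bound with $tM\log n$.

Finally, repeat the argument with every size declared large. No decoys are inserted, and the cost of the large groups is at most $Z\le Cn^2/V$. This proves the bound with $n$. □

### 8.4 Hard distributions

Put $V=\lfloor N/(6\gamma)\rfloor\ge2N$. In this subsection assume $V\ge C_2n\log n$, and set

$$D=\left\lceil C_1\Big(\sqrt m+\frac nV\min\{n,tM\log n\}+\log^2n\Big)\right\rceil,\qquad a=\frac1{2\sqrt D},\qquad G=10^5V^4 .$$

Choose $C_1$ so large that $H=D/8$ violates the conclusion of Theorem 3. Then choose $C_2$ large, so that in particular $D\le V$.

Both families below have $\theta\in\{\pm1\}^D$, the linear kernel and a radius graph. Neither $K$ nor $W$ depends on $\theta$ or on the patches. An example takes $\mathcal O(\log V)$ bits.

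**Family A: segments ($k=1$).** A point $(j,z,z')\in[D]\times[G]^2$ is embedded as

$$x=(ze_0+z'e_j)/(2G)\in\mathbb R^{D+1}.$$

A patch picks $(j,z,z')$ uniformly and is the uniform law on the discretized segment

$$\{(j,\ z+i,\ z'-\theta_ji):0\le i<V\},$$

with addition modulo $G$. Under $\Lambda_0$, the sign $\theta_j$ is replaced by a fair sign. All mean measures are uniform and $\Lambda_\theta\le2\Lambda_0$, so (9) holds.

Take $h=\sqrt2\,V/(2G)$ and $f_\theta(x)=a(x_0+\sum_j\theta_jx_j)$. A given segment wraps around with probability at most $2V/G$. Two segments that do not wrap can be within distance $h$ only if their initial values of $z$ differ by less than $3V$. So, except with probability $9V^3/G\le10^{-4}/D$, no segment wraps and each point is adjacent exactly to its own segment.

In that case (1) holds, and $\mathcal L(f_\theta)=0$ because $f_\theta$ is constant on each segment. Independent uniform indices satisfy $\mathbb E(i-i')^2\ge V^2/8$. Let $j_v$ be the index $j$ of patch $v$. For $f=\langle\beta,\cdot\rangle$ with $\beta_0=0$, we obtain

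$$\mathcal L(f)\ge\frac N{16V}\cdot\frac1V\sum_v\beta_{j_v}^2\ge\frac N{4V}\|f\|_\rho^2\ge\gamma\|f\|_\rho^2 .$$

**Family B: two clusters ($k=2$).** This is a geometric version of a bipartite block model [Feldman *et al.*, 2015]. Let $\ell=\lceil V/D\rceil$. A point $(j,\varepsilon,z,z')\in[D]\times\{\pm1\}\times[G]\times[\ell]$ is embedded as the unit vector

$$x=\tfrac13\big(\varepsilon e_j,\ 2e_z,\ 2e_{(j,\varepsilon,z')}\big).$$

With $h^2=4/3$, two points are adjacent exactly when they share $z$ or share $(j,\varepsilon,z')$.

A patch picks $z$ and a sign $\sigma$ uniformly. It is the uniform law on the points $(j,\sigma\theta_j,z,z')$. Under $\Lambda_0$, a patch is uniform on all points with the chosen $z$. Then $\Lambda_\theta^{(r)}$ is $\Lambda_0^{(r)}$ conditioned on all $r$ products $\varepsilon\theta_j$ being equal, so (9) holds. Let $f_\theta(x)=a\sum_{j\le D}\theta_jx_j$, which equals $a\sigma/3$ on a patch of sign $\sigma$.

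Except with probability $V^2/G+2e^{-V/8}\le10^{-4}/D$, the patches have distinct values of $z$ and each sign has mass at least $1/4$. The graph on the support then has two components, one for each sign. In particular $\mathcal L(f_\theta)=0$.

Each component is a product space with coordinates $z$ and $(j,z')$. The neighbors of a point that share its $z$ have mass $1/V$. Those that share its other coordinate have mass between $1/(8V)$ and $1/V$. So (1) holds. For every $f\in L^2(\rho_X)$ with mean zero on both components, the Efron–Stein inequality gives

$$\mathcal L(f)\ge N\cdot\frac34\cdot\frac1{8V}\cdot2\|f\|_\rho^2\ge\gamma\|f\|_\rho^2 .$$

In both families, $\|f_\theta\|_{\mathcal H}\le1$ and $|f_\theta|\le a$. The coordinates $x_1,\dots,x_D$ have disjoint supports and second moments at least $1/(12D)$ under $\mu$. With $d_H$ denoting Hamming distance,

$$\|f_\theta-f_{\theta'}\|_\mu^2\ge d_H(\theta,\theta')/(12D^2). \tag{12}$$

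**Lemma 4.** *In either family, every $(t,S)$-learner has expected excess risk at least $c/D$ on some distribution satisfying Assumptions 1 and 2 with $\tau=0$.*

*Proof.* Suppose its expected excess risk is at most $\epsilon$ on all such distributions. Clipping $\widehat f$ to $[-1,1]$ does not increase the risk. Averaging over $\theta$ and the patches, including the exceptional event, gives

$$\mathbb E\|\widehat f-f_\theta\|_\rho^2\le\epsilon+4\cdot10^{-4}/D .$$

At least $V/2$ patches are never chosen. Given $\theta$ and the indices of the chosen patches, the unchosen patches are independent of $\widehat f$ and have mean $\mu$. Hence

$$\mathbb E\|\widehat f-f_\theta\|_\mu^2\le2\epsilon+8\cdot10^{-4}/D .$$

Let $f_{\widehat\theta}$ be a member of the family nearest to $\widehat f$ in $L^2(\mu)$, and let $A_\theta=\{d_H(\widehat\theta,\theta)\le D/4\}$. Hoeffding's inequality allows $H=D/8$ in Theorem 3. By the choice of $C_1$, the event $A_\theta$ fails with probability more than $1/2$.

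On failure, (12) and the triangle inequality give $\|\widehat f-f_\theta\|_\mu^2\ge1/(192D)$. So $2\epsilon+8\cdot10^{-4}/D\ge1/(384D)$, and $\epsilon\ge c/D$. □

### 8.5 Completing the proofs

*Proof of Theorem 1.* **Upper bound.** Least squares over the unit ball of $\mathcal H$, applied to the stored labeled examples, has expected excess risk at most $C/\sqrt m$ [Bartlett and Mendelson, 2002]. Theorem 2 gives the other branch of $\Psi$, because $bu\ge cn\min\{n,tS\}$.

**Lower bound, first two terms.** Let $\rho_X$ be uniform on the triples $(j,\varepsilon,z)\in[d]\times\{\pm1\}\times[N]$, where $d\le\lceil\sqrt m\rceil$. Take

$$K=\varepsilon\varepsilon'\mathbf 1\{j=j'\},\qquad W=\omega\mathbf 1\{z=z'\},\qquad f_\theta=\alpha\varepsilon\theta_j,$$

with labels $\pm1$, $\alpha^2\le d/(8m)$ and $\omega\le\gamma/2$. Assumption 1 and condition (1) hold, and $\mathcal L(f)=2\omega\|f\|_\rho^2$ on $\mathcal H$.

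Flipping one sign of $\theta$ changes the law of the sample by KL divergence at most $4m\alpha^2/d\le1/2$. Under this condition, Assouad's lemma [Tsybakov, 2009, Theorem 2.12] says that every estimator of $\theta$ has worst-case expected Hamming error at least $d/4$. Decoding to the nearest $f_\theta$ shows that the minimax excess risk is at least $\alpha^2/4$.

Two choices satisfy Assumption 2:

- $\omega=0$, $d=\min\{k,\lceil\sqrt m\rceil\}$ and $\alpha^2=d/(8m)$;
- $\omega=\gamma/2$, $d=\lceil\sqrt m\rceil$ and $\alpha^2=\min\{\tau/\gamma,\ d/(8m)\}$.

They give

$$\mathfrak R\ge c\min\{m^{-1/2},k/m\},\qquad \mathfrak R\ge c\min\{m^{-1/2},\tau/\gamma\}. \tag{13}$$

**Lower bound, memory term.** If $V\ge C_2n\log n$, Lemma 4 for Family A, with $M=Sw$, gives

$$\mathfrak R\ge\frac c{w\log n}\min\left\{\frac1{\sqrt m},\ \frac N{\gamma n\min\{n,tS\}}\right\}. \tag{14}$$

Otherwise $N/\gamma\le Cn\log n$. By (2), the second entry of the minimum is then at most $C\log n/m$, so (14) follows from (13). The largest of the three bounds in (13) and (14) is at least $c\Psi/(w\log n)$. □

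*Proof of Corollary 1.* The lower bound uses the memory constraint only through Lemma 3. In that lemma, take the machines as the blocks and the blackboard as $\Pi$. Each of the at most $4^M$ transcripts defines a product set. Step 2, applied to the whole input, gives $\sum_i\kappa(i)\le2(M+\log(1/p))$.

Inequality (8) holds whenever the planted positions lie on different machines. This fails with probability at most $r^2n/(Ju)$. Therefore

$$p'\ge p\left(1-\frac{2r^2}u\Big(M+\frac nJ+\log\frac1p\Big)\right).$$

This is the conclusion of Lemma 3 with $tM$ replaced by $M+n/J$. The rest of the proof is unchanged. □
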